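# On the sharp low-degree threshold of a positive semidefinite matrix single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of efficient estimation in the matrix single index model with a positive semidefinite $d\times d$ coefficient matrix, Gaussian design and noise, and a bounded Lipschitz link of generative exponent $k\ge2$. When the squared trace lies between $d^{c}$ and $d^{1-c}$ and the spectrum has a regular upper edge, we compute a critical sample size $n_c$, including its constant. Below $(1-\varepsilon)n_c$, for uniformly random eigenvectors, polynomials whose degree is a small power of $d$ predict asymptotically no better than a constant. Above $(1+\varepsilon)n_c$, a polynomial-time estimator that knows neither the link nor the spectrum consistently estimates the matrix and the link. For $r$ equal nonzero eigenvalues with $d^c\le r\le d^{1-c}$, the threshold is an explicit multiple of $d^k/r^{k-2}$, so it increases as the rank decreases when $k\ge3$. We also give bounds, up to factors $d^{\varepsilon}$, for arbitrary nonnegative spectra.

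## 1 Introduction

We observe $n$ independent copies $(X_i,Y_i)$ of a symmetric matrix $X\in\mathbb R^{d\times d}$ and a response
$$Y=f^\star(\langle X,B^\star\rangle)+\epsilon,\tag{1}$$
where $\langle X,B\rangle=\operatorname{trace}(XB)$. The link $f^\star$ and the matrix $B^\star$ are unknown, and $\|B^\star\|_F=1$. A pair $(B,f)$ is judged by its risk $R(B,f)=\mathbb E(Y-f(\langle X,B\rangle))^2$, and we write $R^\star=R(B^\star,f^\star)$.

Models of this form arise in studies of brain connectivity [22]. Building on [1], Mai [15] gave an oracle inequality for a Gibbs posterior in model (1) under a bounded design. Up to logarithms, the price of the matrix in that inequality is $\operatorname{rank}(B^\star)d/n$, whatever the shape of the link. The prior in [15] charges only positive semidefinite matrices: it has random eigenvectors and Dirichlet distributed squared eigenvalues. That work does not address how many observations an efficient procedure needs for such a guarantee. We take up this question for positive semidefinite $B^\star$ and Gaussian design.

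Efficient methods are known when $Y$ is correlated with the index, see for example [10]. For the quadratic link, [13] recovers a low-rank matrix from nearly the optimal number of Gaussian measurements once a good initial matrix is supplied. For an unstructured index in dimension $p$, Damian, Pillaud-Vivien, Lee and Bruna [9] introduced the generative exponent $k$ of the link. They obtained the order $p^{k/2}$ for $k\ge2$, with an algorithm and with statistical query and low-degree lower bounds. Sparse vectors are treated in [7], and the exact constant for an unstructured index with $k=2$ is in [17].

For positive semidefinite matrices the answer depends on the whole spectrum. Under a regularity condition on the eigenvalues (Assumption S below) and for $k\ge 2$, we find a sharp threshold, given by formula (3). Low-degree polynomials fail below it, and a polynomial-time estimator succeeds above it. With $r$ equal nonzero eigenvalues, $d^c\le r\le d^{1-c}$, it is
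$$n_c=\frac{(k-1)^{k-1}}{2k^{k+1}\chi}\,\frac{d^k}{r^{k-2}},$$
where $\chi$ is an explicit constant of the link and the noise. We also compute the threshold for the Dirichlet prior of [15] with growing concentration.

The lower bound concerns polynomial estimators, in the sense of Schramm and Wein [19]. Such bounds are unconditional statements about this class and are standard evidence of hardness. They are not proofs against all polynomial-time algorithms, see [6]. The low-degree bound of [9] is for detection and cannot locate our threshold: in the example above, detection is possible once $n\gg n_c/r^2$.

The closest sharp results that we know are those of Sohn and Wein [21] and Fu and Sohn [12], together with the comparisons between polynomials and message passing in [18, 11]. They concern signals built from independent entries and observed through additive Gaussian noise or random graphs. Here the signal is a rotation of a fixed matrix and the observation is nonlinear. For ranks proportional to $d$ and $n$ of order $d^2$, message passing with spectral denoisers and the Bayes error are studied in [16, 23], and polynomial spectral denoisers in [20]. It is observed in [24], also for large ranks, that the trace of a positive semidefinite matrix helps gradient descent to start.

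Our lower bound extends the cumulant method of [19] to single index models and then bounds the cumulants of a randomly rotated matrix without loss in the threshold constant. The estimator is a message passing iteration started at the identity matrix. Both are described in the next section.

## 2 Main result

### 2.1 Method

Let $\mathbb S$ be the Euclidean space of symmetric $d\times d$ matrices. The matrix $B^\star$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\sum_l\lambda_l^2=1$. We put
$$\tau=\operatorname{trace}(B^\star)\ge1,\qquad \rho=\tau/\sqrt d=\langle B^\star,I_d/\sqrt d\rangle .$$
All limits are taken as $d\to\infty$. The link and the noise level do not depend on $d$.

**Assumption G.** $X$ is a standard Gaussian vector of $\mathbb S$, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.

The index $S=\langle X,B^\star\rangle$ is then standard normal. Let $h_j$ be the orthonormal Hermite polynomials, write $f^\star=\sum_j\beta_j^\star h_j$, and let $\zeta_j(Y)=\mathbb E[h_j(S)\mid Y]$. Following [9], the generative exponent and its coefficient are
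$$k=\min\{j\ge1:\mathbb E\zeta_j(Y)^2>0\},\qquad \chi=\mathbb E\zeta_k(Y)^2 .$$

**Assumption L.** The link $f^\star$ is bounded and Lipschitz, and $2\le k<\infty$.

For instance, $\cos z$ has $k=2$ and $z^2e^{-z^2}$ has $k=4$. Every value of $k$ occurs [9].

**Low-degree estimators.** For the lower bounds we draw $B^\star=O\operatorname{diag}(\lambda_1,\dots,\lambda_d)O^\top$ with $O$ Haar distributed on the orthogonal group. A statistic has *degree $D$* if its coordinates are polynomials of total degree at most $D$ in the entries of $X_1,\dots,X_n$. The coefficients may be arbitrary measurable functions of $Y_1,\dots,Y_n$, and may depend on $f^\star$, $\sigma$ and the spectrum. We set
$$\operatorname{Corr}_D(J)=\sup\big\{\mathbb E\langle F,(B^\star)^{\otimes J}\rangle:\ F\text{ of degree }D,\ \mathbb E\|F\|^2\le1\big\}.$$
A predictor of degree $D$ may in addition depend arbitrarily on a new covariate $X$. The best excess risk of such a predictor is
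$$\mathcal E_D=\inf_F\mathbb E\big(F-f^\star(\langle X,B^\star\rangle)\big)^2 .$$
Constants already give $\operatorname{Corr}_D(1)\ge\rho$ and $\mathcal E_D\le\operatorname{Var}f^\star(S)$.

**The estimator.** Functions are applied to symmetric matrices through their eigenvalues, and $[z]_a$ denotes $z$ clipped to $[-a,a]$. A *program* consists of

- integers $j\ge2$ and $t_0,t_1\ge0$, and a rational $\eta\in(0,1)$;
- a step function $T:\mathbb R\to[-1,1]$ with finitely many steps and rational data;
- polynomials $\phi_1,\dots,\phi_{t_0-1}$ with rational coefficients.

A program specifies two operations on a batch of $n'$ observations. If a zero vector has to be normalized, the operation returns $I_d/\sqrt d$.

*Message passing.* Let $\mathbf XW=(\langle X_i,W\rangle)_{i\le n'}$, with adjoint $\mathbf X^*$, and let $\bar T$ be the sample mean of the $T(Y_i)$. For a vector or matrix $z$, let $\mathcal N_\eta(z)$ be the normalization of $z/\|z\|+\eta\omega$, where $\omega$ is a fresh uniformly distributed unit vector. Start from $W_1=I_d/\sqrt d$. Denote by $(w_s)$ and $(u_s)$ the Gram–Schmidt orthonormalizations of $(W_s)$ and $(U_s)$. Let $\Pi^w_t$ and $\Pi^u_t$ project on the orthogonal complements of $w_1,\dots,w_t$ and of $u_1,\dots,u_t$. For $t=1,\dots,t_0$ compute
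$$\begin{aligned}
v_t&=\Pi^u_{t-1}\mathbf Xw_t,& V_t&=\sum_{s\le t}\langle W_t,w_s\rangle v_s,& U_t&=\mathcal N_\eta\Big(\big((T(Y_i)-\bar T)\,h_{j-1}([V_{t,i}]_{\log d})\big)_i\Big),\\
g_t&=\Pi^w_{t}\mathbf X^*u_t,& G_t&=\sqrt{\tfrac2d}\sum_{s\le t}\langle U_t,u_s\rangle g_s,& W_{t+1}&=\mathcal N_\eta\big(\phi_t([G_t]_{1/\eta})\big)\quad(t<t_0).
\end{aligned}$$
The output is the normalization of $(G_{t_0}-2-\eta)_+$, or $I_d/\sqrt d$ if $t_0=0$.

*Power step.* Given a matrix $W$ of unit Frobenius norm, put $z_i=\langle X_i,W\rangle$ and
$$G=\frac1{n'}\sum_iT(Y_i)\Big[h_{j-1}(z_i)(X_i-z_iW)+\sqrt j\,h_j(z_i)W\Big].\tag{2}$$
The output $W^+$ is the normalization of $\big(|G|-4\sqrt{d/n'}\big)_+$.

Fix $\varepsilon\in(0,1)$ and an integer $1\le M\le n$. List all programs, with repetitions allowed, so that the integers describing the $l$-th one are at most $l+1$. Split the sample into five batches, the last four of size $\lfloor\varepsilon n/10\rfloor$.

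1. Take each of the first $\lceil\log\log d\rceil$ programs. Run message passing on the first batch, and separately on its first half, its first quarter, and so on.
2. Apply $t_1$ power steps to each output, using $t_1$ disjoint equal parts of the second batch. The results are the *candidates*.
3. On the third batch, select the candidate $W$, with its program, that maximizes $|\sum_iT(Y_i)h_j(\langle X_i,W\rangle)|$.
4. Apply one power step on the fourth batch, and call the result $\hat B$.
5. Let $\hat\beta_l$ be the mean of $Y_ih_l(\langle X_i,\hat B\rangle)$ on the fifth batch, and put $\hat f=\sum_{l=0}^M\hat\beta_lh_l$.

This uses polynomially many arithmetic operations and eigendecompositions. Its only inputs are the data, $\varepsilon$ and $M$.

### 2.2 Theoretical results

The sharp result needs a trace of polynomial size and a level $\bar\lambda=\bar\lambda_d$ that acts as the upper edge of the spectrum.

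**Assumption S.** For some $c_0>0$ we have $d^{c_0}\le\tau^2\le d^{1-c_0}$. Moreover, for every $\eta\in(0,1)$ there is $c_\eta>0$ such that, as $d\to\infty$,
$$\sum_{\lambda_l>\bar\lambda}\lambda_l^2=o(\rho^2),\qquad \sum_{\lambda_l>(1-\eta)\bar\lambda}\lambda_l^2\ge d^{c_\eta}\rho^2,\qquad \sum_{\lambda_l>d^{-\eta}\bar\lambda}\lambda_l^2\to1 .$$

Define
$$\Psi(x)=\sum_{\lambda_l,\lambda_{l'}\le\bar\lambda}\frac{\lambda_l\lambda_{l'}}{1-x\lambda_l\lambda_{l'}},\qquad n_c=\frac{d^k}{2k\chi}\ \sup_{0<x<\bar\lambda^{-2}}\frac{x}{\Psi(x)^{k-1}},\tag{3}$$
and put $\Delta_n=\sum_l\min(\lambda_l^2,d/n)\le\operatorname{rank}(B^\star)d/n$.

**Theorem 2.1.** *Let Assumptions G, L and S hold, and fix $\varepsilon\in(0,1)$.*

*(i) There is $c>0$ such that, if $n\le(1-\varepsilon)n_c$, $D\le d^c$ and the eigenvectors of $B^\star$ are Haar distributed, then*
$$\operatorname{Corr}_D(1)=O(\rho),\qquad \mathcal E_D\to\operatorname{Var}f^\star(S).$$

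*(ii) If $n\ge(1+\varepsilon)n_c$, then $\Delta_n\to0$ and, for any eigenvectors,*
$$\|\hat B-B^\star\|_F^2=O_P(\Delta_n),\qquad R(\hat B,\hat f)-R^\star=\sum_{l>M}(\beta_l^\star)^2+O_P\Big(\frac Mn+\Delta_n\Big).\tag{4}$$

If $\sum_ll^{2s}(\beta_l^\star)^2<\infty$ and $M=\lfloor n^{1/(2s+1)}\rfloor$, the excess risk in (4) is
$$O_P\Big(n^{-\frac{2s}{2s+1}}+\frac{\operatorname{rank}(B^\star)d}{n}\Big).$$
This has the form of the rate in [15], without logarithms.

Formula (3) can be read as follows. An estimate with squared correlation $q$ lets one extract from the data a matrix $\sqrt x\,B^\star+Z$, where $Z$ is a Wigner matrix and $x=2k\chi nq^{k-1}/d$. Even when this matrix has no outlying eigenvalue, a polynomial in it has squared correlation $\Psi(x)/d$ with $B^\star$. The composition of these two maps has no fixed point below the edge exactly when $n$ exceeds $n_c$.

**Corollary 2.1.** *Let Assumptions G and L hold, and let $d^{c_0}\le r\le d^{1-c_0}$ for some $c_0>0$. Theorem 2.1 applies to the following spectra.*

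*(a) If $\lambda_1=\dots=\lambda_r=r^{-1/2}$, then*
$$n_c=\frac{(k-1)^{k-1}}{2k^{k+1}\chi}\,\frac{d^k}{r^{k-2}} .$$

*(b) If $\lambda_l\propto l^{-\gamma}$ with $1/2<\gamma<1$, then*
$$n_c\sim\frac{(1-\gamma)^{2k-2}\big(\sum_{l\ge1}l^{-2\gamma}\big)^k}{2k\chi}\,d^{\,1+(2\gamma-1)(k-1)} .$$

*(c) If $(\lambda_l^2)$ is the ordered version of a $\mathrm{Dir}(r/d,\dots,r/d)$ vector, then, in probability over the spectrum,*
$$n_c\sim\frac{d^k}{2k\chi\,\pi^{k-1}\,r^{k-2}\log\min(r,d/r)} .$$

For $k=2$, case (a) gives $d^2/(16\chi)$ for all these ranks. This is asymptotically one quarter of the spectral threshold of [17] for an unstructured index in $\mathbb S$.

In case (a), two other sample sizes are polynomially smaller than $n_c$. Least squares over a net of rank-$r$ matrices, with the link known, is consistent for $n\gg rd\log d$. The statistic $\sum_i\zeta_k(Y_i)h_k(\operatorname{trace}(X_i)/\sqrt d)$ has mean $n\chi\rho^k$ and variance $O(n)$, so it detects the dependence between $X$ and $Y$ for $n\gg(d/r)^k$.

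Without Assumption S, different parts of the spectrum may have different thresholds. For $\lambda_\ell>0$ put
$$q_\ell=\rho^2+\sum_{l<\ell}\lambda_l^2,\qquad N_\ell=\frac{d}{\lambda_\ell^2\,q_\ell^{\,k-1}},\qquad q_{\ell+1}=q_\ell+\lambda_\ell^2 .$$

**Theorem 2.2.** *Let Assumptions G and L hold and fix $\varepsilon\in(0,1)$. Consider any nonnegative spectra and any indices $\ell=\ell_d$ with $\lambda_\ell>0$.*

*(i) If $q_\ell\le d^{-\varepsilon}$, $n\le d^{-\varepsilon}N_\ell$ and the eigenvectors are Haar distributed, then $\operatorname{Corr}_D(1)\to0$ and $\mathcal E_D\to\operatorname{Var}f^\star(S)$ for $D\le d^c$, with $c=c(\varepsilon,k)>0$.*

*(ii) If $q_{\ell+1}$ is bounded away from zero and $n\ge d^\varepsilon\max_{l\le\ell}N_l$, then (4) holds.*

Since $\tau\lambda_1\ge1$, we always have $N_1\le d^k$. The choice $\mathrm{Dir}(1/d,\dots,1/d)$ of [15] has $\mathbb E\tau\to2$, so $N_1$ is of order $d^k$ and $\lambda_1$ is of order one in probability. Theorem 2.2 with $\ell=1$ then gives the threshold $d^{k+o(1)}$ for that prior.

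Indefinite matrices and non-Gaussian designs are not covered by these results.

## 3 Proofs

We write $B=B^\star$. Joint cumulants are denoted by $\kappa$ and are taken coordinatewise for tensors. The join of two set partitions is denoted by $\vee$, and $\hat1$ is the partition with one block. We use three classical identities, for variables with all moments. For a polynomial $F$, the moment–cumulant formula gives
$$\mathbb E[\varphi F(Z)]=\sum_{N\ge0}\frac1{N!}\big\langle\kappa(\varphi,\underbrace{Z,\dots,Z}_{N}),\mathbb E\nabla^NF(Z)\big\rangle.\tag{5}$$
For a partition $\mathcal P$ of $\{1,\dots,N\}$, the formula of Leonov and Shiryaev [14] is
$$\kappa\Big(\big(\textstyle\prod_{s\in P}Z_s\big)_{P\in\mathcal P}\Big)=\displaystyle\sum_{\mathcal V\vee\mathcal P=\hat1}\ \prod_{V\in\mathcal V}\kappa\big((Z_s)_{s\in V}\big).\tag{6}$$
Brillinger's formula [5] is
$$\kappa(Z_1,\dots,Z_N)=\sum_{\mathcal P}\kappa\Big(\big(\kappa((Z_s)_{s\in P}\mid B)\big)_{P\in\mathcal P}\Big).\tag{7}$$

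Lemmas 3.1 and 3.2 give the lower bounds, and Lemmas 3.3 to 3.6 give the upper bounds.

### 3.1 Lemmas for the lower bounds

A tensor in $(\mathbb R^{d\times d})^{\otimes N}$ has $N$ *slots* with two indices each. For a pairing $\pi$ of these $2N$ indices, let $E_\pi$ be the tensor that equals $1$ when all paired indices agree and $0$ otherwise. The pairs link the slots into *cycles*. Let $[\pi]$ be the resulting partition of the slots and $\#\pi$ the number of cycles. For symmetric $A$,
$$\langle E_\pi,A^{\otimes N}\rangle=\prod_{C\in[\pi]}\operatorname{trace}A^{|C|}.$$
There are $2^{p-1}(p-1)!$ pairings that form a single cycle on $p$ given slots.

A *switch* re-pairs the four indices of two pairs. We have $\langle E_\pi,E_{\pi'}\rangle=d^{N-j}$, where $j=j(\pi,\pi')$ is the least number of switches leading from $\pi$ to $\pi'$. At most $N^{2j}$ pairings are at distance $j$ from a given one. Hence
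$$\Big\|\sum_\pi z_\pi E_\pi\Big\|^2\le2d^N\sum_\pi z_\pi^2\qquad\text{if }N^2\le d/2.\tag{8}$$
The $E_\pi$ span the orthogonally invariant tensors [4].

The first lemma is a non-asymptotic estimate in the spirit of the higher order free cumulants of [8].

**Lemma 3.1.** *Let $A$ be a Haar rotation of a fixed symmetric $d\times d$ matrix, and put $a_p=\operatorname{trace}A^p$. Suppose that $|a_p|\le K$ for $1\le p\le\bar N$, where $K\ge1$, and that $8K\bar N^4/d\le\delta\le1$. Write the $N$-th cumulant tensor of $A$ as $d^{-N}\sum_\pi\omega(\pi)E_\pi$. Then, for $N\le\bar N$,*
$$\big|\omega(\pi)-a_N\mathbf 1_{\#\pi=1}\big|\le\delta\,\mathfrak b(\pi),\qquad \mathfrak b(\pi):=K\,(\#\pi-1)!\,(2K)^{1-\#\pi}.$$

**Proof.** We use induction on $N$, so that $|\omega|\le2\mathfrak b$ for fewer than $N$ slots. Let $L$ be the larger of $2$ and the maximum of $|\omega|/\mathfrak b$ on $N$ slots.

Fix $\pi'$ and put $c'=\#\pi'$. The traces of the powers of $A$ are deterministic. Applying (6) to the traces attached to the cycles of $\pi'$ therefore gives
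$$a_N\mathbf 1_{c'=1}=\sum_\pi d^{-j(\pi,\pi')}\sum_{\mathcal V}\prod_{V\in\mathcal V}\omega(\pi|_V),$$
where $\mathcal V$ runs over the partitions coarser than $[\pi]$ with $\mathcal V\vee[\pi']=\hat1$. The term $\pi=\pi'$ equals $\omega(\pi')$.

Take $\pi$ at distance $j\ge1$ with $c$ cycles, and $\mathcal V$ with $b$ blocks. A switch either merges two cycles, or acts within one cycle and splits it into at most two. Since $\mathcal V\vee[\pi']=\hat1$, at least $b-1$ of the $j$ switches from $\pi$ to $\pi'$ are merges. Hence
$$c-j\le c'\le c+j-2(b-1).$$
If $V$ contains $c_V$ cycles, it follows that
$$\prod_V|\omega(\pi|_V)|\le\frac L2(2K)^{2b-c}\prod_V(c_V-1)!\le LK(2K)^{1-c'+j}\prod_V(c_V-1)! .$$
The sum of $\prod_V(c_V-1)!$ over all groupings of the cycles is $c!\le(c'-1)!\,N^{2j}$. Summing over $\pi$, we obtain
$$\big|\omega(\pi')-a_N\mathbf 1_{c'=1}\big|\le L\,\mathfrak b(\pi')\sum_{j\ge1}\Big(\frac{2KN^4}{d}\Big)^j\le\frac{L\delta}2\,\mathfrak b(\pi').$$
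Thus $L\le\max(2,1+L/2)$. This forces $L=2$ and completes the induction. ∎

**Lemma 3.2.** *Let Assumptions G and L hold, with Haar distributed eigenvectors. Let $\ell$, $x>0$ and $q$ depend on $d$, and put $t_p=\sum_{l\ge\ell}\lambda_l^p$. Suppose that, for a fixed $\eta\in(0,1)$ and all large $d$,*
$$\sum_{l<\ell}\lambda_l^2+\frac1d\sum_{p\ge1}t_p^2x^{p-1}\le q\le d^{-\eta},\qquad xdq\ge d^\eta,\qquad 2k\chi nq^{k-1}\le(1-\eta)xd.\tag{9}$$
*Then there is $c=c(\eta,k)>0$ such that, for $D\le d^c$, we have $\operatorname{Corr}_D(J)^2=O(q^J)$ for every fixed $J\ge1$, and $\mathcal E_D\to\operatorname{Var}f^\star(S)$.*

**Proof.** For large $d$ we have $t_1\ge t_2\ge1/2$, so (9) gives $q\ge1/(4d)$ and $x\le4dq$. Put $K=\sqrt{xdq}\le2dq$ and $d'=d-\ell+1$. From $(\ell-1)\lambda_\ell^2\le q$ and $d\lambda_\ell^2\ge1/2$ we get $d'\sim d$.

We may take $n$ as large as (9) allows, so that $d^\eta\le n\le d^{O(1)}$. We may also take $D=\lfloor d^c\rfloor$. We choose $c$ so small that each of the fixed powers of $D$ used below is $o(\min(n,K,1/q))$.

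*Step 1: conditioning.* The responses are independent of $B$. Since $f^\star$ is bounded and the noise is Gaussian, the law of $S$ given $Y=y$ has a density between $e^{-C(1+|y|)}$ and $e^{C(1+|y|)}$ with respect to $\nu_0=\mathcal N(0,1)$. Consider the event
$$\max_i|Y_i|\le(\log d)^{2/3},\qquad \sum_i\zeta_k(Y_i)^2\le(1+\eta/2)n\chi .$$
As $\zeta_k(Y)$ has all moments, this event fails with probability smaller than every power of $1/d$. By the Cauchy–Schwarz inequality its complement is negligible.

We condition on responses in this event, and on the first $\ell-1$ eigenvectors of $B$. The law $\nu_i$ of $S_i=\langle X_i,B\rangle$ now has a density in $[1/H,H]$ with respect to $\nu_0$, where $H=d^{o(1)}$. Moreover $B=B_0+x^{-1/2}A$. Here $B_0$ is fixed, and $A$ is a Haar rotated matrix on the $d'$-dimensional complement of the revealed eigenvectors. Its traces $a_p=x^{p/2}t_p$ satisfy
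$$0\le a_p\le K,\qquad \|B_0\|_F^2+\frac1{xd}\sum_pa_p^2\le q.\tag{10}$$

View the covariates as one vector $\mathbf X\in\mathbb R^n\otimes\mathbb S$. Given $B$, its $j$-th cumulant tensor is
$$\mathbf c_j\otimes B^{\otimes j}+\mathbf 1_{j=2}\,\mathrm{Id},\qquad \mathbf c_j=\sum_i\kappa_{ij}\,e_i^{\otimes j},$$
where $\kappa_{ij}$ is the difference between the $j$-th cumulants of $\nu_i$ and $\nu_0$. As formal series,
$$\sum_j\kappa_{ij}\frac{z^j}{j!}=\log\Big(1+\sum_{j\ge k}\zeta_j(Y_i)\frac{z^j}{\sqrt{j!}}\Big).$$
So $\kappa_{ij}=0$ for $j<k$, and $\kappa_{ik}=\sqrt{k!}\,\zeta_k(Y_i)$. A $j$-th cumulant is at most $j^j$ times the $j$-th absolute moment, so $|\kappa_{ij}|\le1+Hj^{3j/2}\le D^{2j}$ for $j\le D$.

*Step 2: a Bessel inequality.* Let $p$ be a univariate polynomial of degree at most $D$. For $j\ge1$,
$$(\mathbb E_{\nu_i}p^{(j)})^2\le H\,\mathbb E_{\nu_0}(p^{(j)})^2\le HD^j\operatorname{Var}_{\nu_0}p\le H^2D^j\operatorname{Var}_{\nu_i}p .$$
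Since $H^2=o(D)$, this gives the first of the relations
$$\sum_{j\ge0}\frac{(\mathbb E_{\nu_i}p^{(j)})^2}{D^{2j}j!}\le\mathbb E_{\nu_i}p^2,\qquad \sum_{j\ge0}\frac{(\mathbb E_{\nu_0}p^{(j)})^2}{j!}=\mathbb E_{\nu_0}p^2 .$$
The second is Parseval's identity. Given $B$, the coordinates of $\mathbf X$ in an orthonormal basis of $\mathbb S$ containing $B$ are independent, with laws $\nu_i$ or $\nu_0$. Inequalities between nonnegative quadratic forms are preserved by tensor products. Let $\Pi_B$ be the projection on $B$ and $\mathcal M=I_n\otimes(\mathrm{Id}+(D^2-1)\Pi_B)$. For $F$ of degree $D$ we get
$$\sum_N\frac1{N!}\big\|(\mathcal M^{-1/2})^{\otimes N}\mathbb E[\nabla^NF\mid B]\big\|^2\le\mathbb E\big[\|F\|^2\mid B\big].\tag{11}$$

Let $B'$ be a conditionally independent copy of $B$. The squared inner product of two independent uniform unit vectors of $\mathbb R^{d'}$ has $L^{2j}$ norm at most $2j/d'$. By Minkowski's inequality, for $1\le j\le D$,
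$$\|\mathbb E\,\Pi_B^{\otimes j}\|_{\rm op}\le\big(\mathbb E\langle B,B'\rangle^{2j}\big)^{1/2}\le\big(\|B_0\|_F^2+2jt_1^2/d'\big)^j\le(3Dq)^j .$$
Hence $\|\mathbb E\mathcal M^{\otimes N}\|_{\rm op}\le(1+3D^3q)^N\le2$ for $N\le D$. Let $\mathbf g_N=\kappa(B^{\otimes J},\mathbf X,\dots,\mathbf X)$, with $N$ copies of $\mathbf X$. Then (5), (11) and the Cauchy–Schwarz inequality yield
$$\big(\mathbb E\langle F,B^{\otimes J}\rangle\big)^2\le2\,\mathbb E\|F\|^2\sum_{N\le D}\frac{\|\mathbf g_N\|^2}{N!}.\tag{12}$$

*Step 3: the sum over observations.* Cumulants of order at least two are invariant under translation. So (7) gives $\mathbf g_N=\sum_{\mathcal P}\mathbf c_{\mathcal P}\otimes\Xi_{\mathcal P}$, where $\mathcal P$ runs over the partitions of $N$ slots into blocks of size at least $k$, and
$$\mathbf c_{\mathcal P}=\bigotimes_{P\in\mathcal P}\mathbf c_{|P|},\qquad \Xi_{\mathcal P}=\kappa\big(B^{\otimes J},(B^{\otimes|P|})_{P\in\mathcal P}\big).$$
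Put $\mathsf w_k=(1+\eta/2)nk!\chi$, $\mathsf w_j=nD^{8j}$ for $k<j\le D$, and $\mathsf w_j=0$ otherwise. Let $\mathsf w_{\mathcal P}=\prod_P\mathsf w_{|P|}$.

The product $\langle\mathbf c_{\mathcal P},\mathbf c_{\mathcal P'}\rangle$ factorizes over the blocks of $\mathcal P\vee\mathcal P'$. A block $P$ common to both partitions contributes at most $\mathsf w_{|P|}$. Any other block of the join contains at least three blocks $P$ of the two partitions together. It contributes at most
$$n\prod_PD^{2|P|}\le\prod_Pn^{1/3}D^{2|P|}\le\prod_P\mathsf w_{|P|}^{1/2}D^{-2|P|}.$$
Thus $|\langle\mathbf c_{\mathcal P},\mathbf c_{\mathcal P'}\rangle|\le D^{-4s}(\mathsf w_{\mathcal P}\mathsf w_{\mathcal P'})^{1/2}$ if $s$ slots lie outside the common blocks. For given $\mathcal P$ and $s$ there are at most $D^{2s}$ such $\mathcal P'$. Schur's test gives
$$\|\mathbf g_N\|^2\le2\sum_{\mathcal P}\mathsf w_{\mathcal P}\|\Xi_{\mathcal P}\|^2.\tag{13}$$

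*Step 4: the cumulants of the matrix.* Let $\mathcal P^+$ consist of $\mathcal P$ and a *root* block made of the $J$ extra slots. There are $N+J\le2D$ slots in all. We apply Lemma 3.1 in dimension $d'$ with $\bar N=2D$ and $\delta=D^{-2}$. With $\bar a_p=a_p+\delta K$, it gives
$$|\omega(\pi)|\le(\#\pi-1)!\,(\delta K^2)^{1-\#\pi}\prod_{C\in[\pi]}\bar a_{|C|}.\tag{14}$$
The matrix $B_0$ enters only the first cumulant of $B$. By (6),
$$\Xi_{\mathcal P}=\sum_{I,\pi}\Omega(I,\pi)\ B_0^{\otimes I}\otimes(x^{1/2}d')^{-|I^c|}E_\pi,\qquad \Omega(I,\pi)=\sum_{\mathcal V}\ \prod_{V\in\mathcal V,\,V\subset I^c}\omega(\pi|_V).$$
Here $I$ is a set of slots and $\pi$ is a pairing on $I^c$. The partition $\mathcal V$ consists of the singletons of $I$ and of unions of cycles of $\pi$, and it satisfies $\mathcal V\vee\mathcal P^+=\hat1$.

Let $\mathcal C$ consist of the singletons of $I$ and the cycles of $\pi$, and let $g$ be the number of blocks of $\mathcal C\vee\mathcal P^+$. Then $\mathcal V$ has $h\ge g-1$ fewer blocks than $\mathcal C$. For given $h$, the sum of $\prod_V(c_V-1)!$ is at most the number of permutations of the cycles that are products of $h$ transpositions, hence at most $(2D)^{2h}$. By (14),
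$$|\Omega(I,\pi)|\le2\,(4D^4/K^2)^{g-1}\prod_{C\in[\pi]}\bar a_{|C|}.$$
Terms with different sets $I$ are orthogonal. We use (8) and count the pairings with given cycles, to obtain
$$\|\Xi_{\mathcal P}\|^2\le8\sum_{\mathcal C}\Big(\frac{4D^4}{K^2}\Big)^{2(g-1)}\prod_{C\in\mathcal C}\mathsf v_{|C|},\qquad \mathsf v_p=\|B_0\|_F^2\mathbf 1_{p=1}+\frac{2^{p-1}(p-1)!\,\bar a_p^2}{(xd')^p}.\tag{15}$$
The sum is over all partitions $\mathcal C$ of the slots. We set $\mathsf v_p=0$ for $p>2D$.

*Step 5: reduction to trees.* Define
$$\mathsf W(s)=\sum_j\mathsf w_j\frac{s^j}{j!},\qquad \mathsf V(u)=\sum_p\mathsf v_p\frac{u^p}{p!},\qquad s_*=(1+\eta')q,\qquad u_*=\frac{xd'}2,$$
where $\eta'>0$ is a small constant. By (9) and (10),
$$\mathsf V'(u_*)=\|B_0\|_F^2+\sum_{p\le2D}\frac{\bar a_p^2}{xd'}\le(1+o(1))q,$$
$$\mathsf W'(s_*)=(1+\eta/2+o(1))\,nk\chi s_*^{k-1}\le(1-\eta/2)u_* .$$
So $\alpha=s_*-\mathsf V'(u_*)$ and $\beta=u_*-\mathsf W'(s_*)$ are positive. Their product is of order $K^2$, and in particular $\alpha\beta\ge2D$.

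A pair $(\mathcal P^+,\mathcal C)$ is a bipartite multigraph with $g$ components. Its vertices are the blocks, with weights $\mathsf w$ and $\mathsf v$, and its labelled edges are the slots. Letting the root be any $J$-subset of the slots replaces the factor $1/N!$ by $J!/(N+J)!$, so we give the root the weight $J!$. By (13), (15) and the exponential formula,
$$\sum_{N\le D}\frac{\|\mathbf g_N\|^2}{N!}\le16\,\mathcal Z_1\exp\big(16D^8K^{-4}\mathcal Z_0\big).\tag{16}$$
Here $\mathcal Z_1$ and $\mathcal Z_0$ are the exponential generating sums of the connected graphs with at most $2D$ edges, with and without the root.

In each connected graph, choose a spanning tree and cut each remaining edge into two stubs that keep its label. The graph can be recovered from the result. Let $\mathsf t(m,e,e')$ be the total weight of trees with $m$ labelled edges, $e$ labelled stubs on the $\mathcal P$ side and $e'$ labelled stubs on the $\mathcal C$ side. Since $e!\le(\alpha\beta)^e$ for $e\le2D$, each of $\mathcal Z_0,\mathcal Z_1$ is at most the corresponding sum
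$$\sum_m\sum_{e\le2D}\frac{\mathsf t(m,e,e)}{m!\,e!}\le\sum_{m,e,e'}\frac{\mathsf t(m,e,e')\,\alpha^e\beta^{e'}}{m!\,e!\,e'!}.$$

Hang each tree from its root, or from any $\mathcal P$-vertex if it has no root. A branch below a vertex is a stub, or an edge together with its subtree. Let $s$ and $u$ be the generating sums of one branch below a $\mathcal P$-vertex and below a $\mathcal C$-vertex. They are obtained, one level of depth at a time, by iterating
$$(s,u)\mapsto\big(\alpha+\mathsf V'(u),\ \beta+\mathsf W'(s)\big)$$
from $(0,0)$. This map is increasing and fixes $(s_*,u_*)$. Therefore
$$\mathcal Z_1\le s_*^J,\qquad \mathcal Z_0\le\mathsf W(s_*)\le s_*u_*\le K^2 .$$
With (12) and (16), this proves $\operatorname{Corr}_D(J)^2=O(q^J)$.

*Step 6: prediction.* Let $F$ be a square integrable predictor of degree $D$. Its $J$-th Hermite coefficient in the new covariate is a tensor $F_J$ of degree $D$ with $\mathbb E\|F_J\|^2\le\mathbb EF^2$, and $\mathbb E[Fh_J(S)]=\mathbb E\langle F_J,B^{\otimes J}\rangle$. For any $J_0$,
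$$\big|\mathbb E[F\,(f^\star(S)-\beta_0^\star)]\big|\le(\mathbb EF^2)^{1/2}\Big[\sum_{J=1}^{J_0}|\beta^\star_J|\operatorname{Corr}_D(J)+\Big(\sum_{J>J_0}(\beta_J^\star)^2\Big)^{1/2}\Big].$$
Apply this to $F-\beta_0^\star$, and let $d$ and then $J_0$ tend to infinity. This gives $\mathcal E_D\ge\operatorname{Var}f^\star(S)-o(1)$. ∎

### 3.2 Lemmas for the upper bounds

From now on $B$ is deterministic, and $\beta_j(T)=\mathbb E[T(Y)h_j(S)]$. If $Z$ is standard Gaussian in $\mathbb S$, the spectral distribution of $\sqrt{2/d}\,Z$ tends to the semicircle law on $[-2,2]$, and its operator norm tends to $2$. The orthonormal polynomials of that law are
$$Q_0=1,\qquad Q_1=z,\qquad Q_{p+1}=zQ_p-Q_{p-1},$$
and $|Q_p|\le p+1$ on $[-2,2]$. We also use that a Lipschitz function on $\mathbb R$ is Lipschitz on $\mathbb S$ for the Frobenius norm, with the same constant.

**Lemma 3.3.** *Let $Z_1,\dots,Z_t$ be independent standard Gaussian vectors of $\mathbb S$, with $t$ fixed, and put $Z(b)=\sqrt{2/d}\sum_sb_sZ_s$. Let $A$ be deterministic, with $0\preceq A\preceq I_d$, $\|A\|_F^2=o(d)$ and eigenpairs $(\vartheta_l,e_l)$. Let $(\pi_l)$ be a deterministic probability vector, and put $H=cA+Z(b)$. For fixed $p,p'$, in probability and uniformly over unit vectors $b$ and bounded $c\ge0$,*
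$$\|Z(b)\|_{\rm op}\to2,\qquad \frac1d\langle Q_p(H),Q_{p'}(H)\rangle\to\mathbf 1_{p=p'},\qquad \sum_l\pi_l\big(e_l^\top Q_p(H)e_l-(c\vartheta_l)^p\big)\to0 .$$

**Proof.** The three quantities are Lipschitz in $(c,b)$ with constants $O_P(1)$, so we may fix $(c,b)$ and write $Z=Z(b)$. The first limit is classical. The second follows from the semicircle law and the Hoffman–Wielandt inequality.

For the third, put $z_j=Q_j(Z)e_l$. By orthogonal invariance, $e_l^\top z_j\to0$ for $j\ge1$, and the component of $z_j$ orthogonal to $e_l$ has a uniform direction. As $\|A\|_F^2=o(d)$, it follows that $Az_j\to0$. Hence $Hz_0=c\vartheta_lz_0+z_1$ and $Hz_j=z_{j+1}+z_{j-1}+o_P(1)$ for $j\ge1$. Induction on $p$ gives
$$Q_p(H)e_l=\sum_{j=0}^p(c\vartheta_l)^{p-j}z_j+o_P(1).$$
Each term of the sum over $l$ therefore tends to zero in probability, at a rate that does not depend on $l$. All terms are bounded on the event $\|Z\|_{\rm op}\le3$, so their average tends to zero too. ∎

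**Lemma 3.4.** *Apply a power step with $j=O(\log\log d)$ to a unit matrix $W$, on an independent batch of size $n'\ge\sqrt d$. Suppose that $a=\sqrt j\,\beta_j(T)\langle W,B\rangle^{j-1}$ is nonzero, and put $\theta=2|a|^{-1}\sqrt{d/n'}$. With probability $1-o(1)$, uniformly in $W$, $T$ and $j$,*
$$\langle W^+,B\rangle^2\ge\sum_l(\lambda_l-3\theta)_+^2,\qquad \|W^+-B\|_F^2\le C\sum_l\min(\lambda_l^2,\theta^2),$$
*where $C$ is an absolute constant.*

**Proof.** Let $\mu=\langle W,B\rangle$ and $z=\langle X,W\rangle$. For $W'\perp W$, the variables $h_j(z)$ and $h_{j-1}(z)\langle X,W'\rangle$ lie in the $j$-th Wiener chaos. Their conditional expectations given $S$ are $\mu^jh_j(S)$ and $\sqrt j\,\mu^{j-1}\langle W',B\rangle h_j(S)$. So the matrix (2) has mean $aB$.

The projection of $G-aB$ on the span of $W$ and $B$ has expected squared norm at most $(j+1)/n'$. Given the responses and the projections of the $X_i$ on this span, the remaining part is an isotropic Gaussian vector with variance at most $n'^{-2}\sum_ih_{j-1}(z_i)^2$. This is $(1+o_P(1))/n'$, because $\mathbb Eh_{j-1}(z)^4\le9^j$. Hence $\|G/a-B\|_{\rm op}\le\theta$ with probability $1-o(1)$.

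On this event $W^+$ is the normalization of $\Phi=(G/a-2\theta)_+$. We have
$$\langle\Phi,B\rangle\ge\langle\Phi,G/a\rangle-\theta\operatorname{trace}\Phi\ge\|\Phi\|_F^2,$$
and Weyl's inequality gives $\|\Phi\|_F^2\ge\sum_l(\lambda_l-3\theta)_+^2$. This proves the first claim.

Let $B_\theta$ retain the $r_\theta$ eigenvalues of $B$ that exceed $\theta$. Then $\Phi-B_\theta$ has rank at most $2r_\theta$ and operator norm at most $4\theta$. The second claim follows, since $\|W^+-B\|_F\le2\|\Phi-B\|_F$. ∎

We now rescale formula (3). Under Assumption S, put
$$m_p=\frac1\tau\sum_{\lambda_l\le\bar\lambda}\lambda_l\Big(\frac{\lambda_l}{\bar\lambda}\Big)^p,\qquad \psi(y)=\sum_{p\ge0}m_p^2y^p,\qquad \Gamma=\sup_{0<y<1}\frac y{\psi(y)^{k-1}} .$$
Then $\Psi(y/\bar\lambda^2)=\tau^2\psi(y)$ and
$$n_c=\frac{\Gamma\,d}{2k\chi\,\bar\lambda^2\rho^{2k-2}}.\tag{17}$$
By the Cauchy–Schwarz inequality, the eigenvalues above $\bar\lambda$ have sum $o(\tau)$, so $m_0\to1$. Also $m_0^2\le\psi(y)\le(1-y)^{-1}$. Together with Assumption S, this gives, for large $d$,
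$$(k-1)^{k-1}k^{-k}\le\Gamma\le1+o(1),\qquad (2\tau)^{-1}\le\bar\lambda\le2.\tag{18}$$

The next proof uses the conditioning argument of Bolthausen [3]. The role of the added noise is as in [2].

**Lemma 3.5.** *Let Assumptions G, L and S hold. Consider a sequence of dimensions along which $\Gamma$ and all the $m_p$ converge, and $n'/n_c$ has a finite limit larger than one. There are a fixed program, with $j=k$ and $\beta_k(T)>0$, and a constant $c>0$ such that message passing on $n'$ observations returns $W$ with $\langle W,B\rangle\ge d^c\rho$ with probability $1-o(1)$.*

**Proof.** In this proof $m_p$, $\psi$ and $\Gamma$ denote the limits. Put $\alpha=\Gamma\lim n'/n_c>\Gamma$ and $a=\sqrt{n'}\rho^{k-1}$. By (17) and (18), $a$ is of order $\sqrt d/\bar\lambda$, and $a\rho$ is bounded away from zero. We write $\tilde O(z)$ for a term whose Euclidean norm is $O_P(z\log^Cd)$ for some constant $C$.

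*Step 1: choice of the program.* We take $\phi_t=\sum_pc_{t,p}Q_p$ with $c_{t,p}\ge0$ and $c_{t,0}>0$. Put $\chi_T=\beta_k(T)^2/\operatorname{Var}T(Y)$, and define $\mu_1=1$ and
$$y_t=\frac{\alpha\,\chi_T}{\chi(1+\eta^2)}\,\mu_t^{2k-2},\qquad \mu_{t+1}=\frac{\sum_pc_{t,p}\,m_p\,y_t^{p/2}}{\big((1+\eta^2)\sum_pc_{t,p}^2\big)^{1/2}}.\tag{19}$$
Fix $1<\varrho<\alpha/\Gamma$ and put $\bar y_t=\varrho^{\,t-t_0+1/2}$, with $t_0$ so large that $\bar y_1<\alpha$. For $t<t_0$ we have $\bar y_t<1$, and therefore
$$\alpha\,\psi(\bar y_t)^{k-1}\ge\alpha\bar y_t/\Gamma>\bar y_{t+1}.$$
Choose the finitely many rationals $c_{t,p}$ close, in $\ell^2$, to the sequence $(m_p\bar y_t^{p/2})_p$. Choose $T$ so that a positive multiple of $T(Y)$ is close to $\zeta_k(Y)$ in $L^2$, which makes $\chi_T$ close to $\chi$. Finally take $\eta$ small. The maps in (19) are increasing, so $y_t\ge\bar y_t$ for all $t\le t_0$. In particular $y_{t_0}\ge\sqrt\varrho$.

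Fix $p_0$ with $\varrho^{p_0/8}\ge p_0+4$. Decreasing $\eta$, we may assume that $Q_{p_0}\le p_0+2$ on $[-2-2\eta,2+2\eta]$, and that $1/\eta>3+\max_t\sqrt{y_t}$.

*Step 2: Gaussian representation.* Let $\mathbf S=\mathbf XB$. Let $(\tilde w_t)$ be the Gram–Schmidt orthonormalization of the projections of $(W_t)$ on $B^\perp$. The restriction of $\mathbf X$ to $B^\perp$ is a standard Gaussian matrix, independent of $\mathbf S$, the responses and the added noise. The iteration multiplies it in turn by $\tilde w_1,u_1,\tilde w_2,u_2,\dots$, and each of these vectors is determined by what was revealed before.

After any number of such products, the part of the matrix that acts between the two unexplored subspaces is still standard Gaussian. So $\Pi^u_{t-1}\mathbf X\tilde w_t=\Pi^u_{t-1}\xi_t$, and the projection of $\mathbf X^*u_t$ on $\{B,w_1,\dots,w_t\}^\perp$ equals that of $Z_t$. Here $\xi_t\in\mathbb R^{n'}$ and $Z_t\in\mathbb S$ are standard Gaussian vectors on an enlarged probability space, each independent of everything before it. With $B_t=\Pi^w_tB$, we obtain
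$$v_t=\Pi^u_{t-1}\Big(\langle w_t,B\rangle\mathbf S+\sum_{s\le t}\langle w_t,\tilde w_s\rangle\xi_s\Big),\tag{20}$$
$$g_t=Z_t+\Big(\langle\mathbf S,u_t\rangle-\sum_{s\le t}\langle B,w_s\rangle\langle v_s,u_t\rangle\Big)\frac{B_t}{\|B_t\|_F^2}+O_P(1).\tag{21}$$
The bracket in (21) is $\langle\mathbf XB_t,u_t\rangle$.

Because of the added noise, each $W_t$ is at distance at least $\eta/2$ from the span of its predecessors, with probability $1-o(1)$. So $w_t$ is a combination of $W_1,\dots,W_t$ with coefficients $O_P(1)$. The same holds for $u_t$ and the $U_s$.

*Step 3: state evolution.* We prove by induction on $t$ that
$$\frac{\langle W_t,B\rangle}\rho\to\mu_t,\qquad \bar\lambda\sqrt{\tfrac2d}\,\langle U_t,\mathbf S\rangle\to\sqrt{y_t},\qquad \max_{s\le t_0}|\langle U_t,\xi_s\rangle|=\tilde O(a\rho),\tag{22}$$
with limits in probability. The first statement holds for $t=1$. Assume it up to time $t$, and the other two up to time $t-1$.

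Removing the projection in (20) then costs $\tilde O(a\rho)$. Hence
$$V_t=\bar V+\tilde O(a\rho),\qquad \bar V=\mu\mathbf S+\sum_s\langle W_t,\tilde w_s\rangle\xi_s,\qquad \mu=\langle W_t,B\rangle .$$
The coefficients of $\bar V$ form a unit vector, so its entries are below the clipping level with probability $1-o(1)$. Let $T_0=T-\mathbb ET(Y)$. The clipped Hermite polynomial has polylogarithmic supremum and Lipschitz constant. So the vector that is normalized to form $U_t$ equals $z+\tilde O(a\rho)$, where $z_i=T_0(Y_i)h_{k-1}(\bar V_i)$.

The quantities $\|z\|^2$, $\langle z,\mathbf S\rangle$ and $\langle z,\xi_s\rangle$ are polynomials in the unit coefficient vector. Their finitely many coefficients are sums of $n'$ independent, identically distributed, square integrable variables. Uniformly in that vector, they are therefore within $O_P(\sqrt{n'})$ of
$$n'\big(\operatorname{Var}T(Y)+O(|\mu|)\big),\qquad n'\sqrt k\,\beta_k(T)\mu^{k-1},\qquad 0,$$
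respectively. Here we used that $T_0(Y)$ is orthogonal to every polynomial in $S$ of degree less than $k$. The added noise has inner product $O_P(1)$ with $\mathbf S$ and with each $\xi_s$. Since $\rho\le d^{-c_0/2}$, the last two statements of (22) follow at time $t$.

By (20), we now have $\langle v_s,u_t\rangle=\tilde O(a\rho)$ for $s\le t$. Also $B_t=B+O_P(\rho)$. So (21) gives $g_s=Z_s+\langle\mathbf S,u_s\rangle B+\tilde O(a\rho)$ for $s\le t$, and
$$G_t=\hat c\,B/\bar\lambda+Z(b)+\tilde O(\rho/\bar\lambda),\qquad \hat c\to\sqrt{y_t},\tag{23}$$
where $b=(\langle U_t,u_s\rangle)_s$ is a unit vector.

Let $\bar\lambda A$ be the part of $B$ with eigenvalues at most $\bar\lambda$, and put $H=\hat cA+Z(b)$. By Assumption S, $\|B-\bar\lambda A\|_F=o(\rho)$, so $G_t=H+\tilde O(\rho/\bar\lambda)$. By (18) this error is $o_P(\tau)$, and $\|A\|_F^2\le4\tau^2=o(d)$. Lemma 3.3 applies, and the clipping does not affect $H$. Using weights $\pi_l$ proportional to the eigenvalues of $A$, we find
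$$\|\phi_t([G_t]_{1/\eta})\|_F^2=d\Big(\sum_pc_{t,p}^2+o_P(1)\Big),$$
$$\langle\phi_t([G_t]_{1/\eta}),B\rangle=\tau\Big(\sum_pc_{t,p}m_py_t^{p/2}+o_P(1)\Big).$$
The added noise has inner product $O_P(1/d)=o_P(\rho)$ with $B$. This proves the first statement of (22) at time $t+1$.

*Step 4: crossing the edge.* Take $t=t_0$, and put $\phi(z)=(z-2-\eta)_+$ and $\mathcal I=\{l:\varrho^{-1/8}\bar\lambda<\lambda_l\le\bar\lambda\}$. Assumption S gives $|\mathcal I|\,\bar\lambda^2\ge d^{3c}\rho^2$ for some $c>0$.

By Lemma 3.3, the average of $e_l^\top Q_{p_0}(H)e_l$ over $l\in\mathcal I$ is at least $p_0+3$ with probability $1-o(1)$. The spectrum of $H$ lies in $[-2-\eta,1/\eta]$, and on this interval $Q_{p_0}\le p_0+2+C\phi^2$ for a constant $C$. Hence $\|\phi(H)\|_F^2\ge|\mathcal I|/C$.

It follows that $\Phi=\phi(G_{t_0})$ has norm at least a constant multiple of $d^{3c/2}\rho/\bar\lambda$, which dominates the error in (23). Since $\|Z(b)\|_{\rm op}\le2+\eta$, we have $\langle\Phi,G_{t_0}-Z(b)\rangle\ge\|\Phi\|_F^2$. By (23),
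$$\frac{\langle\Phi,B\rangle}{\|\Phi\|_F}\ge\frac{\bar\lambda}{\hat c}\Big(\|\Phi\|_F-\tilde O(\rho/\bar\lambda)\Big)\ge d^c\rho$$
with probability $1-o(1)$. ∎

**Lemma 3.6.** *Let $n\ge d$. Suppose that, with probability $1-o(1)$, a fixed program with $j=k$ and $\beta_k(T)\ne0$ produces a candidate whose inner product with $B$ exceeds a positive constant. Then (4) holds.*

**Proof.** The average of $T(Y_i)h_j(\langle X_i,W\rangle)$ on the third batch has conditional mean $\beta_j(T)\langle W,B\rangle^j$ and variance $O(1/n)$. There are $o(n)$ candidates, so all these averages are simultaneously within $o_P(1)$ of their means. For the selected candidate, $|\beta_j(T)\langle W,B\rangle^j|$ is then bounded below by a constant, and so is $|a|$ in Lemma 3.4. That lemma gives $\|\hat B-B\|_F^2=O_P(\Delta_n)$.

Put $\mu=\langle\hat B,B\rangle$. Given $\hat B$, the coefficient $\hat\beta_l$ has mean $\beta_l^\star\mu^l$ and variance $O(1/n)$, uniformly in $l$. Moreover,
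$$R(\hat B,\hat f)-R^\star=\sum_{l\le M}(\hat\beta_l-\beta_l^\star\mu^l)^2+\sum_{l\le M}(\beta_l^\star)^2(1-\mu^{2l})+\sum_{l>M}(\beta_l^\star)^2 .$$
The first sum is $O_P(M/n)$. The second is at most $\|\hat B-B\|_F^2\sum_ll(\beta_l^\star)^2$, and this series converges because $f^\star$ is Lipschitz. ∎

### 3.3 Proofs of the main results

**Proof of Theorem 2.1.** (i) Choose $y\in(0,1)$ with $y/\psi(y)^{k-1}\ge(1-\varepsilon/2)\Gamma$. By (18), both $y$ and $\psi(y)$ are of order one. Put $x=y/\bar\lambda^2$, let $\ell-1$ be the number of eigenvalues above $\bar\lambda$, and set
$$q=\sum_{l<\ell}\lambda_l^2+\frac{\Psi(x)}d=(1+o(1))\rho^2\psi(y).$$
Expanding the geometric series shows that $\Psi(x)=\sum_pt_p^2x^{p-1}$. Further, $xdq$ is at least a constant multiple of $\tau^2$. By (17), $2k\chi nq^{k-1}\le(1-\varepsilon/2+o(1))xd$. So (9) holds for a small $\eta$, and Lemma 3.2 gives the claim.

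(ii) For every $\eta>0$, Assumption S and (17) give
$$\Delta_n\le o(1)+\frac dn\,\frac{d^{2\eta}}{\bar\lambda^2}=o(1)+O\big(d^{2\eta}\rho^{2k-2}\big).$$
Taking $\eta$ small shows that $\Delta_n\to0$.

It suffices to prove (4) along a further subsequence of any given subsequence. The first batch has at least $(1-2\varepsilon/5)(1+\varepsilon)n_c\ge(1+\varepsilon/5)n_c$ observations. So one of the sizes $n'$ used in step 1 of the estimator satisfies $1+\varepsilon/6\le n'/n_c\le3$. Pass to a subsequence on which $n'/n_c$, $\Gamma$ and all the $m_p$ converge.

Take the program of Lemma 3.5, with $t_1=1$. It is among those used for all large $d$. Its message passing output satisfies $\langle W,B\rangle\ge d^c\rho$, so by (17) the next power step has $\theta=O(\bar\lambda d^{-c})$. By Lemma 3.4 and the last condition of Assumption S, the resulting candidate has inner product $1-o_P(1)$ with $B$. Lemma 3.6 concludes the proof. ∎

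**Proof of Theorem 2.2.** (i) Take $x=1/(2\lambda_\ell^2)$ and $q=d^{\varepsilon/(2k)}q_\ell$. Since $t_p\le\tau\lambda_\ell^{p-1}$, the leftmost expression in (9) is at most $2q_\ell$. We also have
$$q\le d^{-\varepsilon/2},\qquad xdq\ge\tfrac12d^{\varepsilon/(2k)},\qquad nq^{k-1}\le2d^{-\varepsilon/2}xd .$$
So Lemma 3.2 applies.

(ii) Here $n\ge N_1\ge d$. Take a program with $j=k$, $\beta_k(T)\ne0$ and $t_0=0$. It starts from $I_d/\sqrt d$, whose squared inner product with $B$ is $q_1\ge1/d$. If $q_1\ge q_{\ell+1}/2$, take $t_1=0$.

Otherwise, consider a power step applied to a matrix with squared inner product $\mu^2\ge q_1/4$. Let $l\le\ell$ be the largest index with $q_l\le d^{\varepsilon/k}\mu^2$. Since $n\ge d^\varepsilon N_l$,
$$\lambda_l^2\ge d^{\varepsilon/k}\,\frac{d}{n\mu^{2k-2}},$$
so $\lambda_l\ge6\theta$ for large $d$. Also $q_{l+1}\ge\min(q_{\ell+1},d^{\varepsilon/k}\mu^2)\ge2q_1$. By Lemma 3.4, the new squared inner product is at least
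$$\tfrac14(q_{l+1}-q_1)\ge\tfrac18\min\big(q_{\ell+1},\,d^{\varepsilon/k}\mu^2\big)\ge\tfrac14q_1 .$$
After $t_1=\lceil2k/\varepsilon\rceil$ steps it is at least $q_{\ell+1}/8$. In both cases Lemma 3.6 applies. ∎

**Proof of Corollary 2.1.** In (a) and (b), Assumption S holds with $\bar\lambda=\lambda_1$. In (a) we have $\tau^2=r$ and $\psi(y)=(1-y)^{-1}$, so $\Gamma=(k-1)^{k-1}/k^k$, and (17) gives the formula.

In general $m_p\le m_1\le1/(\tau\bar\lambda)$ for $p\ge1$. Hence $\Gamma\to1$ whenever $\tau\bar\lambda\to\infty$. This is the case in (b), where
$$\lambda_1^{-2}\to\sum_{l\ge1}l^{-2\gamma},\qquad \tau\sim\frac{\lambda_1d^{1-\gamma}}{1-\gamma}.$$
Formula (17) again gives the result.

For (c), write the squared eigenvalues as $\gamma_l/\Sigma(0)$, where the $\gamma_l$ are independent $\mathrm{Gamma}(r/d)$ variables and $\Sigma(u)=\sum_l\gamma_l\mathbf 1_{\gamma_l>u}$. The sum $\sum_l\sqrt{\gamma_l}$ has mean $(1+o(1))\sqrt\pi\,r$ and variance at most $r$. Uniformly for $0\le u\le\log d$,
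$$\mathbb E\Sigma(u)=r\,\mathbb P\big(\mathrm{Gamma}(1+r/d)>u\big)\sim re^{-u},\qquad \operatorname{Var}\Sigma(u)\le C(1+u)re^{-u}.$$
In particular $\Sigma(0)\sim r$ and $\tau^2\sim\pi r$ in probability.

Put $u_0=\log\min(r,d/r)$, $\bar u=u_0+\sqrt{u_0}$ and $\bar\lambda^2=\bar u/\Sigma(0)$. We check the three displayed conditions of Assumption S.

- If $r\le d/r$, then $\mathbb E\Sigma(\bar u)\to0$, so $\Sigma(\bar u)=0$ with probability $1-o(1)$. Otherwise $\Sigma(\bar u)/\Sigma(0)=o_P(r/d)$ by Markov's inequality.
- For $u=(1-\eta)^2\bar u$, the quantity $e^{u_0-u}$ grows at least like a positive power of $d$, and $re^{-u}\ge e^{u_0-u}$. Chebyshev's inequality gives $\Sigma(u)/\Sigma(0)\sim e^{-u}\ge e^{u_0-u}\,r/d$.
- For $u=d^{-2\eta}\bar u\to0$, it gives $\Sigma(u)/\Sigma(0)\to1$.

Thus every subsequence has a further subsequence along which Assumption S holds almost surely. Finally $(\tau\bar\lambda)^2\sim\pi u_0\to\infty$, so $\Gamma\to1$, and (17) gives the stated threshold. ∎
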